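\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\tr}[1]{\operatorname{Tr}\left[#1\right]}
\newcommand{\sa}[1]{\C_{sa}^{#1\times #1}}
\newcommand{\sao}[1]{\C_{sa,0}^{#1\times #1}}
\DeclareMathOperator{\spann}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Minimal Unitary Designs of Binary Observables in Dimension Six\\ and in Every Even Dimension That Is Not Squarefree}
\author{Claude}
\date{Autonomous unpublished manuscript}

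\begin{document}
\maketitle

\begin{abstract}
Tomography of a $q$-level system with two-outcome observables requires at least $q^2-1$ of them. This minimal number forms a unitary design, in the sense of Mayer and Yun, exactly when the traceless Hermitian matrices have an orthogonal basis of involutions, as the Pauli strings provide for qubits. Earlier constructions of such bases rest on Hadamard matrices and cannot reach any dimension $q\equiv2\pmod 4$ beyond $q=2$. We construct one for $q=6$ and for every even $q$ that is not squarefree. The case $q=6$ proves a conjecture of Ivanova-Rohling, Burkard and Rohling: there are $35$ mutually unbiased three-dimensional subspaces of $\C^6$. The general case covers a positive proportion of the dimensions $q\equiv 2\pmod 4$. The resulting designs minimize, among complete binary designs, both the number of settings and the worst-case least-squares risk per copy of the state. They also yield maximal packings at the orthoplex bound in $\C^q$ and $\R^{2q}$. The even squarefree dimensions $q\ge10$ remain open.
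\end{abstract}

\noindent\textbf{MSC:} Primary 81P50, 62K05; secondary 05B20, 52C17.\\
\textbf{Keywords:} quantum state tomography, optimal experimental design, mutually unbiased subspaces, orthoplex bound, Gauss sums.

\section{Introduction}

Certifying a quantum device means estimating its state, and the accuracy of the estimate depends on which observables are measured. An experimenter would like to use as few as possible, and would like no two of them to carry overlapping information. For non-degenerate observables, both wishes are met by a complete set of Mutually Unbiased Bases (MUBs) \cite{WF}. Such sets are known only in prime-power dimensions.

Many devices, however, cannot resolve a full basis. If a single qubit of a larger system is read out after a unitary gate, every accessible observable has just two eigenvalues. Mayer and Yun \cite{MY} developed a design theory that allows such degeneracies. They showed that the optimal collections are the \emph{unitary designs}, whose Gram superoperator is scalar on traceless matrices, and they computed the loss caused by multiplicities. They left aside the construction of exact unitary designs in general dimension and proposed random approximations instead.

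This paper studies the exact problem for binary observables. The analogue of a complete set of MUBs is then a \textbf{Pauli-type basis}: a family of $q^2-1$ Hermitian matrices with
\begin{equation}\label{eq:pauli}
A_i^2=I_q,\qquad \tr{A_i}=0,\qquad \tr{A_iA_j}=0\quad(i\ne j).
\end{equation}
The dimension $q$ must be even. Solutions are known whenever $q$ is the order of a real Hadamard matrix \cite{BH,KN}, which forces $q=2$ or $4\mid q$. The remaining even dimensions are different in kind. If two members of \eqref{eq:pauli} commute, then their four joint eigenspaces have equal dimension. So for $q\equiv2\pmod4$ \emph{no two members commute}, and no two can be obtained by coarse-graining the same basis. Already for $q=6$, the qubit--qutrit system of a nitrogen-vacancy center, only numerical approximations were available \cite{IBR}.

We overcome this by working in the position and momentum bases at the same time. The paper makes three contributions.

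\begin{enumerate}
\item \textbf{Dimension Six:} We give a closed-form Pauli-type basis for $q=6$. This proves the conjecture of \cite{IBR} and supplies the explicit construction asked for there.

\item \textbf{All Even Non-Squarefree Dimensions:} We construct a Pauli-type basis for $q=2p^2$, for every odd prime $p$. We also prove a multiplication theorem that carries these bases to every multiple of $q$. The dimensions $q\equiv2\pmod4$ so obtained begin $18,50,54,90,98$, and they have relative density $1-8/\pi^2$ in that class. The multiples of four come with the same argument.

\item \textbf{Optimal Tomography and Packings:} In all these dimensions we determine the smallest binary unitary design and the smallest worst-case least-squares risk. We also obtain optimal Grassmannian packings, including real ones in dimensions $12,36,100,\dots$.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:main} states the main theorem and its consequences. Section~\ref{sec:constr} presents the construction, and Section~\ref{sec:disc} discusses what is left open. The proofs are collected in Appendix~\ref{sec:proofs}. None of them uses a computer.

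\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\sa{q}$ for the real space of Hermitian matrices and $\sao{q}$ for its traceless subspace. Norms and orthogonality refer to the Frobenius inner product, and $\oplus$ is an orthogonal sum. An \textbf{involution} always means a Hermitian matrix whose square is the identity. For any matrix $N$, put
\[
[N]:=\{zN+\bar zN^*: z\in\C\}.
\]
The matrix units are $E_{x,y}$, the Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$, and $\sigma_+=(\sigma_x+\imath\sigma_y)/2$.

For an odd prime $p$, let $\omega=e^{2\pi\imath/p}$, let $\chi$ be the Legendre symbol on $\Z_p$ with $\chi(0)=0$, and fix $\nu\in\Z_p$ with $\chi(\nu)=-1$. We use the classical identities
\begin{equation}\label{eq:gauss}
\sum_x\chi(x)\chi(x+u)=-1,\qquad \sum_x\chi(x)\omega^{ux}=\sum_x\omega^{ux^2}=\chi(u)g\qquad(u\neq0),
\end{equation}
where the Gauss sum $g$ satisfies $g^2=\chi(-1)p$.

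\subsection{Measurement Designs and Weyl Operators}
We follow \cite{MY}. A design consists of $n$ observables on $\C^q$, with eigenprojections $\Pi_{ik}$ of ranks $m_{ik}$. Each observable is measured $r$ times in the state $\rho$, which gives empirical frequencies $p_{ik}$. The Gram superoperator is $\fD^*\fD/n$, where
\[
\fD^*\fD[S]=\sum_{i,k}\frac{\tr{S\Pi_{ik}}}{m_{ik}}\Pi_{ik}.
\]
The design is \textbf{complete} if this map is invertible. It is \textbf{unitary} if the map is a positive scalar on $\sao{q}$. We call it \textbf{binary} if each observable has exactly two distinct eigenvalues. For a complete design, the least-squares estimator (LSE) and its risk are
\[
\hat\rho=(\fD^*\fD)^{-1}\sum_{i,k}\frac{p_{ik}}{m_{ik}}\Pi_{ik},\qquad \mathrm{MSE}[\hat\rho\,|\,\rho]=\mathbb E\|\hat\rho-\rho\|^2 .
\]

Let $\ell$ be odd and $\omega=e^{2\pi\imath/\ell}$. On $\C^\ell$ define $Xe_x=e_{x+1}$ and $Ze_x=\omega^xe_x$, with $x\in\Z_\ell$. The \textbf{Weyl operators} are $W_{(a,b)}=\omega^{ab/2}X^aZ^b$, where $1/2$ is taken in $\Z_\ell$. They form an orthogonal basis of $\C^{\ell\times\ell}$ and satisfy $W_{tw}=W_w^t$. Conjugation by $W_v$ multiplies $W_w$ by $\omega^{\langle v,w\rangle}$, where $\langle\cdot,\cdot\rangle$ is a non-degenerate symplectic form on $\Z_\ell^2$. The parity operator $Re_x=e_{-x}$ has the expansion
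\begin{equation}\label{eq:parity}
R=\frac1\ell\sum_{w\in\Z_\ell^2}W_w .
\end{equation}
Its conjugates $W_vRW_v^*$ are the phase-point operators \cite{Woo}. By orthogonality of characters, they form an orthogonal basis of $\sa{\ell}$ consisting of involutions of trace one.

\subsection{Related Work}
For non-degenerate observables, unitary designs are complex projective $2$-designs made of bases. Weighted versions with $O(q)$ bases exist in every dimension \cite{RS,MG}. The minimal number $q+1$ requires a complete set of MUBs, which a recent computer-assisted proof excludes for $q=6$ \cite{OAI}.

The binary problem has appeared under several names. The eigenspaces of a Pauli-type basis are $2(q^2-1)$ subspaces meeting the orthoplex bound of Conway, Hardin and Sloane \cite{CHS}. Such packings were found for powers of two by Shor and Sloane \cite{SS} over $\R$, and by Zauner \cite{Zau} and Bodmann and Haas \cite{BH} over $\C$. Koc\'ak and Niepel \cite{KN} obtained them in $\C^{4l}$ and $\R^{8l}$ from a Hadamard matrix of order $4l$. Condition \eqref{eq:pauli} also governs the optimal informationally complete $(N,2)$-POVMs of Schumacher and Alber \cite{SA}, who give examples for powers of two.

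The closest work is that of Ivanova-Rohling, Burkard and Rohling \cite{IBR}. They optimized $35$ rank-three projections in $\C^6$ numerically and came within a relative error of $1.3\times10^{-4}$ of the volume bound. They conjectured that the bound is attained and posed the explicit construction as an open problem. We know of no earlier solution of \eqref{eq:pauli} with $q\equiv2\pmod4$ and $q>2$.

Several of our ingredients are classical. Placing Fourier phases on permutation patterns is the shift-and-multiply idea of Werner \cite{Wer}, and it is combined with one-factorizations in \cite{GLL}. Our use of shifted Legendre symbols goes back to Paley \cite{Pal}. The sequence in Lemma~\ref{lem:seq} is a variant, with non-constant modulus, of those of Bj\"orck \cite{Bjo}. The matrix in Lemma~\ref{lem:butson} is Butson's \cite{But}; see also \cite{Jun}.

\section{Minimal Binary Designs}\label{sec:main}

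We first reduce the design problem to \eqref{eq:pauli}. The following proposition is essentially known. The necessity of half-dimensional eigenspaces appears in \cite{BH} for projections of equal rank, and the design in odd dimension is Appleby's \cite{App}.

\begin{proposition}[Minimal Designs]\label{prop:char}
A complete binary design on $\C^q$ has $n\ge q^2-1$ observables. When $n=q^2-1$, it is unitary if and only if its eigenprojections are $(I_q\pm A_i)/2$ for a Pauli-type basis $\{A_i\}$. For odd $q\ge3$, the smallest binary unitary design has exactly $q^2$ observables.
\end{proposition}

Our main result concerns even dimensions.

\begin{theorem}[Existence]\label{thm:main}
Let $q=6$, or let $q$ be even and divisible by the square of a prime. Then $\C^q$ has a Pauli-type basis. Equivalently, it has a unitary design of exactly $q^2-1$ binary observables.
\end{theorem}

In these dimensions, a larger number of binary settings cannot lower the worst-case risk of the LSE.

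\begin{corollary}[Optimal Risk]\label{cor:risk}
Let $q$ be as in Theorem~\ref{thm:main}. The minimum of
\[
nr\,\sup_\rho\mathrm{MSE}[\hat\rho\,|\,\rho]
\]
over all complete binary designs, of any size $n$, equals $(q^2-1)^2/q$. It is attained by a Pauli-type basis. For that design, with $\bar Y_i$ the sample mean of $A_i$,
\[
\hat\rho=\frac1q\Big(I_q+\sum_i\bar Y_iA_i\Big),\qquad \mathrm{MSE}[\hat\rho\,|\,\rho]=\frac{q-\tr{\rho^2}}{r}.
\]
\end{corollary}

The squared chordal distance between half-dimensional subspaces of a $d$-dimensional space, with projections $P$ and $P'$, is $d/2-\tr{PP'}$. For the numbers of subspaces below, the orthoplex bound says that the minimum of this quantity over pairs is at most $d/4$. These numbers are also the largest for which equality is possible \cite{CHS,BH}.

\begin{corollary}[Optimal Packings]\label{cor:pack}
Let $q$ be as in Theorem~\ref{thm:main}. The orthoplex bound is attained by $2(q^2-1)$ half-dimensional subspaces of $\C^q$. For $d=2q$, it is attained by $d^2+d-2$ half-dimensional subspaces of $\R^d$.
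\end{corollary}

\begin{remark}
For $q=2^k$, the non-identity Pauli strings satisfy \eqref{eq:pauli}. They therefore form a unitary design when each is read as a binary observable. The non-scalar Gram superoperator displayed for Pauli measurements in \cite{MY} is that of the $3^k$ product bases, in which every qubit is read separately.
\end{remark}

\section{Construction of Pauli-Type Bases}\label{sec:constr}

\subsection{Resolvable Subspaces}

\begin{definition}
A subspace of $\sa{q}$ is \textbf{resolvable} if it has an orthogonal basis of involutions. A matrix $N$ is a \textbf{ladder} if $N^2=0$ and $NN^*+N^*N=I$. Its \textbf{grading} is $G=NN^*-N^*N$.
\end{definition}

Our task is to split $\sao{q}$ into mutually orthogonal resolvable subspaces. For a ladder $N$, put $N_x=N+N^*$ and $N_y=-\imath(N-N^*)$. Then $G,N_x,N_y$ are pairwise anticommuting traceless involutions, and $GN=N=-NG$. In particular, $[N]=\spann\{N_x,N_y\}$ is resolvable. The next lemma collects the elementary operations that we use.

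\begin{lemma}\label{lem:moves}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Gamma_j$, $j\in\Z_s$, be pairwise anticommuting involutions, where $s\in\{2,3\}$. Let $U=C+\imath S$ be a unitary commuting with them, with $C,S$ Hermitian and $\tr{U^2}=0$. Then the $2s$ matrices $\Gamma_jC\pm\Gamma_{j+1}S$ are orthogonal involutions that span $\bigoplus_j[\Gamma_jU]$.

\item[(b)] Split $\C^q$ into $s$ orthogonal subspaces of equal dimension, and let $N_j$ be a ladder on the $j$-th one, extended by zero. Then $\tilde N_t=\sum_je^{2\pi\imath tj/s}N_j$ is a ladder for each $t\in\Z_s$, and $\bigoplus_j[N_j]=\bigoplus_t[\tilde N_t]$.

\item[(c)] Let $p$ be odd. Call two copies of the complete graph $K_p$ joined by a perfect matching a \textbf{prism}. The edges of a prism can be partitioned into perfect matchings.

\item[(d)] If $\mathcal V$ is resolvable and $p$ is a prime, then $\mathcal V\otimes\sa{p}$ is resolvable.
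\end{enumerate}
\end{lemma}

If the $\Gamma_j$ in part (a) are $N_x$ and $N_y$, then the four involutions are exactly those of the two ladders $NU$ and $NU^*$. In particular,
\begin{equation}\label{eq:twoladders}
[N_xU]\oplus[N_yU]=[NU]\oplus[NU^*].
\end{equation}
Part (b) shows that the Hermitian matrices supported on the edges of a perfect matching form a resolvable space. The real difficulty lies on the diagonal, where a Hadamard matrix is not available.

\subsection{The Qubit--Qutrit System}
For an odd prime $p$ and a line $L$ through the origin of $\Z_p^2$, let $P_L=p^{-1}\sum_{w\in L}W_w$. The following involution uses one line on each eigenspace of $\Gamma$.

\begin{lemma}[Two-Line Involution]\label{lem:twoline}
Let $\Gamma\in\sao{k}$ be an involution and let $L\ne L'$ be lines through the origin. Put
\[
F(\Gamma,L,L')=I_k\otimes(P_L-P_{L'})+\Gamma\otimes(P_L+P_{L'}-R).
\]
The $p^2$ conjugates of this matrix by $I_k\otimes W_v$ are orthogonal traceless involutions. They span the sum of the spaces $I_k\otimes[W_w]$ for $w\in(L\cup L')\setminus\{0\}$ and the spaces $\Gamma\otimes[W_w]$ for all other $w$, including $w=0$.
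\end{lemma}

For $p=3$ there are exactly four lines $L_1,\dots,L_4$, so two such orbits cover all of $I_k\otimes\sao{3}$. Choose $w_j\in L_j\setminus\{0\}$ and write $W_{w_j}=C_j+\imath S_j$ with $C_j,S_j$ Hermitian.

\begin{theorem}[Dimension Six]\label{thm:six}
The following $35$ matrices form a Pauli-type basis on $\C^2\otimes\C^3$:
\begin{itemize}
\item the nine Weyl conjugates of $F(\sigma_z,L_1,L_2)$ and the nine of $F(\sigma_x,L_3,L_4)$;
\item $\sigma_y\otimes C_j\pm\sigma_z\otimes S_j$ and $\sigma_z\otimes C_j\pm\sigma_y\otimes S_j$, for $j=1,2$;
\item $\sigma_x\otimes C_j\pm\sigma_y\otimes S_j$ and $\sigma_y\otimes C_j\pm\sigma_x\otimes S_j$, for $j=3,4$;
\item $\sigma_y\otimes I_3$.
\end{itemize}
\end{theorem}

\subsection{Multiplying the Dimension}
Given a Pauli-type basis in dimension $k$, Lemma~\ref{lem:moves}(d) resolves $\sao{k}\otimes\sa{p}$. This leaves $I_k\otimes\sao{p}$, which for odd $p$ contains no involution at all. We resolve it together with the parts that belong to five chosen members of the basis.

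\begin{definition}
A \textbf{seed} is a set of five mutually orthogonal involutions $G,N_x,N_y,N'_x,N'_y$, where $N$ and $N'$ are ladders with the same grading $G$.
\end{definition}

\begin{proposition}[Extension]\label{prop:ext}
Let $\mathcal K\subset\sa{k}$ be the span of $I_k$ and a seed, and let $p$ be a prime. The traceless part of $\mathcal K\otimes\sa{p}$ has an orthogonal basis of involutions that again contains a seed.
\end{proposition}

For $p\ge5$, the proof starts from the matrix $I_k\otimes\operatorname{Diag}(\chi)+p^{-1/2}G\otimes I_p$. Its cyclic shifts are orthogonal and have symmetric spectra, but they are not involutions. Off-diagonal terms repair this. The moduli of those terms are prescribed, while their phases are free. The next lemma chooses the phases so that, after a Fourier transform, the added terms span a subspace with a basis of unitaries that can be completed.

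\begin{lemma}[Flat Spectrum with Prescribed Modulus]\label{lem:seq}
For every prime $p\ge5$ there is $f:\Z_p\to\C$ such that, for all $x,u\in\Z_p$,
\[
2|f(x)|^2=3-\big(\chi(x)+p^{-1/2}\big)^2,\qquad \Big|\sum_yf(y)\omega^{uy}\Big|^2=p .
\]
\end{lemma}

Since Proposition~\ref{prop:ext} reproduces a seed, it can be iterated.

\begin{theorem}[Multiplication]\label{thm:mult}
If $\C^k$ has a Pauli-type basis containing a seed, then so does $\C^{km}$ for every $m\ge1$.
\end{theorem}

\subsection{Twice the Square of a Prime}
To start the iteration in the class $2$ modulo $4$, we use the sign change of the Gauss sum under multiplication by $\nu$.

Let $\kappa=1-\nu^{-1}\ne0$. Consider $2p$ columns labeled $x^+$ and $y^-$, and $2p$ rows labeled $(1,t)$ and $(2,s)$, with $x,y,s,t\in\Z_p$. Define a matrix over $\Z_p$ by
\begin{equation}\label{eq:h}
\begin{aligned}
h_{(1,t)}(x^+)&=tx,& h_{(1,t)}(y^-)&=ty+\kappa t^2,\\
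h_{(2,s)}(x^+)&=sx+x^2/4,\qquad& h_{(2,s)}(y^-)&=\nu sy+\nu y^2/4+(\nu-1)s^2 .
\end{aligned}
\end{equation}
To each row $i$ we attach a perfect matching $\pi_i$ of the columns:
\[
\pi_{(1,t)}=\{(x^+,y^-):x-y=2\kappa(t-1)\},\qquad \pi_{(2,s)}=\{(x^+,y^-):x-y=s\}.
\]

\begin{lemma}\label{lem:butson}
Let $p$ be an odd prime.
\begin{enumerate}
\item[(a)] For each $u\neq0$, the matrix $(\omega^{uh_i(\beta)})_{i,\beta}$ has orthogonal rows.
\item[(b)] Each pair $(x^+,y^-)$ lies in $\pi_i$ for exactly two rows $i$. The two values $a_i(x,y):=h_i(y^-)-h_i(x^+)$ are different.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:square}
For every odd prime $p$, the space $\C^{2p^2}$ has a Pauli-type basis containing a seed.
\end{theorem}

\begin{example}[A Qubit and Two Qutrits]
The proof of Theorem~\ref{thm:square} has four steps. For $p=3$ they produce $84$, $53$, $54$ and $132$ involutions, for a total of $323=18^2-1$.
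\end{example}

\section{Discussion}\label{sec:disc}
Degenerate eigenvalues weaken the signal, as \cite{MY} quantifies, but they make exact designs easier to find. Binary measurements admit a complete family with no overlap of information in dimension six, where bases do not. They also admit one in infinitely many dimensions where no Hadamard matrix exists.

We have not obtained a full classification. The even squarefree dimensions $q\ge10$ are not decided by our arguments. The square factor is used in the first step of the proof of Theorem~\ref{thm:square}, which needs an orthogonal matrix of $p$-th roots of unity whose order is the number of blocks. That order must be divisible by $p$, as must the size of each block. We know of no obstruction in the remaining dimensions, and we conjecture that a Pauli-type basis exists for every even $q$.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
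The two eigenprojections of the $i$-th observable span an algebra $\spann\{I_q,A_i\}$, where we normalize $\tr{A_i}=0$ and $\tr{A_i^2}=q$. The $i$-th summand of $\fD^*\fD$ is the orthogonal projection onto this algebra. Hence
\begin{equation}\label{eq:gram}
\fD^*\fD[\Delta]=\frac1q\sum_{i=1}^n\tr{\Delta A_i}A_i,\qquad \Delta\in\sao{q}.
\end{equation}
Completeness forces $n\ge q^2-1$. If $n=q^2-1$, the map \eqref{eq:gram} is scalar exactly when the $A_i$ are orthogonal.

Suppose they are. The sum $\sum_iA_i^2$ is the same for all orthogonal bases of $\sao{q}$ with this normalization. It is therefore invariant under unitary conjugation, and so it is scalar. On the other hand, $A_i^2=I_q+c_iA_i$ for some $c_i\in\R$. Thus $\sum_ic_iA_i$ is both scalar and traceless, and every $c_i$ vanishes. This gives \eqref{eq:pauli}, and in particular $q$ is even.

For odd $q$ it follows that a binary unitary design has $n\ge q^2$. The $q^2$ phase-point operators are an orthogonal basis of $\sa{q}$, with equal norms and equal traces. Their traceless parts therefore form a tight frame of $\sao{q}$ with equal norms. By \eqref{eq:gram}, they are a unitary design.
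\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the results of Section~\ref{sec:constr}, which are proved below. The case $q=6$ is Theorem~\ref{thm:six}. Any other admissible $q$ is a multiple of $4$, or of $2p^2$ for an odd prime $p$. The Pauli strings on $\C^4$ contain the seed given by $N=\sigma_+\otimes I_2$ and $N'=\sigma_+\otimes\sigma_z$. Now apply Theorems~\ref{thm:square} and~\ref{thm:mult}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Take a complete binary design, with $A_i$ as in \eqref{eq:gram}. Let $\mathfrak H$ be the restriction of $\fD^*\fD$ to $\sao{q}$, which has trace $n$. If $\bar Y_i$ is the sample mean of $A_i$, then $\sum_kp_{ik}\Pi_{ik}/m_{ik}=(I_q+\bar Y_iA_i)/q$. Hence
\[
\hat\rho=\frac{I_q}{q}+\frac1q\,\mathfrak H^{-1}\sum_i\bar Y_iA_i .
\]
At $\rho=I_q/q$, the $\bar Y_i$ are independent with mean $0$ and variance $1/r$. By \eqref{eq:gram} and the Cauchy--Schwarz inequality,
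\[
\mathrm{MSE}[\hat\rho\,|\,I_q/q]=\frac{\tr{\mathfrak H^{-1}}}{qr}\ge\frac{(q^2-1)^2}{qnr}.
\]
For a Pauli-type basis, $\mathfrak H$ is the identity and $\bar Y_i$ has variance $(1-\tr{\rho A_i}^2)/r$. Parseval's identity gives $\sum_i\tr{\rho A_i}^2=q\tr{\rho^2}-1$, and the stated risk follows. It is largest at $\rho=I_q/q$, where it equals the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pack}]
Given an orthogonal family of traceless involutions in dimension $d$, their eigenspaces have squared chordal distances $d/4$ or $d/2$. This proves the complex statement.

For the real statement, identify $\R^{2q}$ with $\C^q$. The real symmetric operators are the orthogonal sum of two spaces: the maps $z\mapsto Hz$ with $H$ Hermitian, and the maps $z\mapsto S\bar z$ with $S$ complex symmetric. The traceless part of the first space is resolved by Theorem~\ref{thm:main}. Maps of the second kind are traceless, and they are involutions when $S$ is unitary.

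Since $q$ is even, the edges of $K_q$ split into perfect matchings. For each matching $\{a_j,b_j\}_{j\le q/2}$, take the $q/2$ matrices $\sum_je^{4\pi\imath tj/q}(E_{a_j,b_j}+E_{b_j,a_j})$. Add the $q$ diagonal matrices given by the characters of $\Z_q$. These symmetric unitaries and their multiples by $\imath$ form a real orthogonal basis of the complex symmetric matrices. In total we have $q^2-1+q(q+1)=(d^2+d-2)/2$ involutions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
(a) The matrices $C$ and $S$ commute with each other and with every $\Gamma_j$. Hence $(\Gamma_jC\pm\Gamma_{j+1}S)^2=C^2+S^2=I$. The condition $\tr{U^2}=0$ means that $\tr{C^2}=\tr{S^2}$ and $\tr{CS}=0$. If $i\ne j$ and $B$ commutes with the $\Gamma$'s, anticommutation gives $\tr{\Gamma_i\Gamma_jB}=0$. So the $2s$ matrices $\Gamma_jC,\Gamma_jS$ are orthogonal and have equal norms, and the claim follows.

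(b) The supports of the $N_j$ are orthogonal, so each $\tilde N_t$ is a ladder. The matrices $N_j,N_j^*$ are orthogonal and have equal norms, and the Fourier matrix is a multiple of a unitary.

(c) Label both copies of $K_p$ by $\Z_p$ so that the matching joins equal labels. For each $c\in\Z_p$, take the joining edge at $c$ together with the edges $\{c-z,c+z\}$, $z\ne0$, in both copies.

(d) Take tensor products with the phase-point operators if $p$ is odd, and with $I_2,\sigma_x,\sigma_y,\sigma_z$ if $p=2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twoline}]
The matrix $P_L$ is the average of a finite unitary group and has trace one. It is therefore a rank-one projection. By \eqref{eq:parity}, $\tr{RP_L}=1$, so $RP_L=P_LR=P_L$. Thus $2P_L-R$ is an involution, and so is
\[
F(\Gamma,L,L')=\frac{I_k+\Gamma}{2}\otimes(2P_L-R)-\frac{I_k-\Gamma}{2}\otimes(2P_{L'}-R).
\]
Expanding in Weyl operators gives $F(\Gamma,L,L')=p^{-1}\sum_wB_w\otimes W_w$, where
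\[
B_0=\Gamma,\qquad B_w=I_k\ \text{ on }L\setminus\{0\},\qquad B_w=-I_k\ \text{ on }L'\setminus\{0\},\qquad B_w=-\Gamma\ \text{ elsewhere}.
\]
The $p^2$ terms are traceless, orthogonal and of equal norm. Conjugation by $I_k\otimes W_v$ multiplies them by the character $\omega^{\langle v,w\rangle}$. Hence the conjugates are orthogonal and have the same complex span as the terms. Taking Hermitian parts gives the stated real span.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Put $\mathcal A=[W_{w_1}]\oplus[W_{w_2}]$ and $\mathcal B=[W_{w_3}]\oplus[W_{w_4}]$, so that $\sa{3}=\R I_3\oplus\mathcal A\oplus\mathcal B$. By Lemma~\ref{lem:twoline}, the two orbits resolve
\[
(I_2\otimes\mathcal A)\oplus\big(\sigma_z\otimes(\R I_3\oplus\mathcal B)\big)\qquad\text{and}\qquad(I_2\otimes\mathcal B)\oplus\big(\sigma_x\otimes(\R I_3\oplus\mathcal A)\big).
\]
By Lemma~\ref{lem:moves}(a), the second and third families resolve $\spann\{\sigma_y,\sigma_z\}\otimes\mathcal A$ and $\spann\{\sigma_x,\sigma_y\}\otimes\mathcal B$. Together with $\R\,\sigma_y\otimes I_3$, these spaces are mutually orthogonal and add up to $\sao{6}$.
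\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
For $0<s<p$, define
\[
\phi(s)=s-\frac12-\frac{p}{4(p-s)},\qquad \lambda(s)=\Big(1+\frac1p\Big)s-\frac32 .
\]
Suppose that $\eta\in\R$ satisfies $\eta^2=\phi(s)$. Set $f=c_0+c_1\chi+c_2\delta_0$, where $\delta_0$ is the indicator of $0$ and
\[
c_1=\sqrt{1-\frac sp},\qquad c_0=\frac1{\sqrt p}\Big(-\frac1{2c_1}+\imath\eta\Big),\qquad c_2=\begin{cases}\imath\sqrt s,&p\equiv1\pmod4,\\ \sqrt s,&p\equiv3\pmod 4.\end{cases}
\]
For $u\ne0$, \eqref{eq:gauss} gives $\sum_yf(y)\omega^{uy}=c_1\chi(u)g+c_2$. One summand is real and the other is imaginary, so the squared modulus is $pc_1^2+s=p$.

Next, $|c_0|^2=(s-\frac12)/p$. Hence for $x\neq0$,
\[
|f(x)|^2=|c_0|^2+c_1^2+2c_1\chi(x)\operatorname{Re}c_0=1-\frac1{2p}-\frac{\chi(x)}{\sqrt p},
\]
as required. The requirement at $x=0$ is $|c_0+c_2|^2=\frac32-\frac1{2p}$, which is equivalent to
\begin{equation}\label{eq:tune}
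\lambda(s)=-2\operatorname{Re}(c_0\bar c_2).
\end{equation}

Let $p\equiv3\pmod4$, so that $p\ge7$. Then \eqref{eq:tune} reads $\lambda(s)=\sqrt{s/(p-s)}$. At $s=1$ the left side is negative. At $s=5/2$ the left side exceeds $1$ and the right side is below $1$. So there is a solution $s\in[1,5/2]$. There $\phi(s)\ge\frac12-\frac7{18}>0$, so a real $\eta$ exists.

Let $p\equiv1\pmod4$. Then \eqref{eq:tune} reads $\lambda(s)=-2\eta\sqrt{s/p}$. Define $\eta$ by this equation. It remains to solve $p\lambda(s)^2/(4s)=\phi(s)$. At $s=1/2$ the right side is negative and the left side is not. At $s=3p/(2p+2)\in[5/4,3/2)$ the left side vanishes and the right side is at least $\frac34-\frac5{14}>0$. So a solution exists here too.

Finally, the prescribed moduli give $\sum_x|f(x)|^2=p$. By Parseval's identity, the squared modulus at $u=0$ is $p^2-(p-1)p=p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
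The six involutions $I_k,G,N_x,N_y,N'_x,N'_y$ form an orthogonal basis of $\mathcal K$.

\medskip\noindent\textbf{The case $p=2$.} Take their products with $I_2,\sigma_x,\sigma_y,\sigma_z$ and omit the identity. The ladders $N\otimes I_2$ and $N'\otimes I_2$ give a seed.

\medskip\noindent\textbf{The case $p=3$.} Use the orbits of $F(N_x,L_1,L_2)$ and $F(N'_x,L_3,L_4)$. With $\mathcal A$ and $\mathcal B$ as in the proof of Theorem~\ref{thm:six}, the remaining space is the orthogonal sum of $\spann\{G,N_y,N'_y\}\otimes I_3$ and the four spaces
\[
[N]\otimes\mathcal A,\qquad \spann\{G,N'_y\}\otimes\mathcal A,\qquad [N']\otimes\mathcal B,\qquad \spann\{G,N_y\}\otimes\mathcal B .
\]
Each of these four is resolved by Lemma~\ref{lem:moves}(a). The resulting basis contains $G\otimes I_3$ and the involutions of the ladders $N\otimes W_{w_1}$ and $N\otimes W_{w_1}^*$. These form a seed.

\medskip\noindent\textbf{The case $p\ge5$.} Write $\sa{p}=\R I_p\oplus\mathcal D\oplus\mathcal O$, where $\mathcal D$ consists of the traceless diagonal matrices and $\mathcal O$ of the matrices with zero diagonal. The traceless part of $\mathcal K\otimes\sa{p}$ is the orthogonal sum of
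\begin{align*}
\mathcal V_1&=(I_k\otimes\mathcal D)\oplus\R(G\otimes I_p)\oplus\big([N']\otimes\sa{p}\big),\\
\mathcal V_2&=\big(\spann\{G,N_x,N_y\}\otimes\mathcal D\big)\oplus\big([N]\otimes I_p\big),\\
\mathcal V_3&=\spann\{I_k,G,N_x,N_y\}\otimes\mathcal O .
\end{align*}

\emph{The space $\mathcal V_1$.} Let $f$ be as in Lemma~\ref{lem:seq} and $\varepsilon=p^{-1/2}$. For $c\in\Z_p$, put
\[
D_c=\sum_x\big(\chi(x)I_k+\varepsilon G\big)\otimes E_{x+c,\,x+c},\qquad F_c=\sum_xf(x)E_{x+c,\,\nu x+c},\qquad M_c=N'\otimes F_c .
\]
By \eqref{eq:gauss}, $\tr{D_cD_{c'}}=k(-1+p\varepsilon^2)=0$ for $c\neq c'$, and $\|D_c\|^2=kp$. So the $D_c$ form an orthogonal basis of the $p$-dimensional space $(I_k\otimes\mathcal D)\oplus\R(G\otimes I_p)$. Since $\nu\ne1$, the $F_c$ have disjoint supports. Moreover $\|M_c\|^2=kp/2$.

We have $GN'=N'=-N'G$ and $\chi(\nu x)-\varepsilon=-(\chi(x)+\varepsilon)$. Together with the prescribed modulus of $f$, this gives
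\[
D_cM_c=-M_cD_c,\qquad M_c^2=0,\qquad D_c^2+2(M_cM_c^*+M_c^*M_c)=3I .
\]
With $\zeta=e^{2\pi\imath/3}$, the three matrices
\[
\frac1{\sqrt3}\Big(D_c+\sqrt2\,\big(\zeta^jM_c+\bar\zeta^jM_c^*\big)\Big),\qquad j=0,1,2,
\]
are therefore involutions. Two distinct ones have inner product $\frac13(\|D_c\|^2-2\|M_c\|^2)=0$. So they resolve $\R D_c\oplus[M_c]$.

To resolve the rest of $[N']\otimes\sa{p}$, define for $u,j\in\Z_p$
\[
T_{u,j}=\frac1{\sqrt p}\sum_{x,c}\omega^{uc}f(x-j)E_{x+c,\,\nu x+c}=\Big(\frac1{\sqrt p}\sum_xf(x-j)\,\omega^{-u\nu x}X^{(1-\nu)x}\Big)Z^u .
\]
The second form follows by substituting $c=y-\nu x$. The circulant in parentheses has eigenvalues of modulus one by Lemma~\ref{lem:seq}, so $T_{u,j}$ is unitary. The same lemma shows that distinct translates of $f$ are orthogonal. By the first form, the $T_{u,j}$ are then an orthogonal basis of $\C^{p\times p}$. Those with $j=0$ have the same complex span as the $F_c$. Hence the ladders $N'\otimes T_{u,j}$ with $j\ne0$ resolve the remainder of $\mathcal V_1$.

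\emph{The space $\mathcal V_2$.} Take $N_x\otimes I_p$ and $N_y\otimes I_p$. For $1\le u\le(p-1)/2$, apply Lemma~\ref{lem:moves}(a) to $G\otimes I_p$, $N_x\otimes I_p$, $N_y\otimes I_p$ with $U=I_k\otimes Z^u$.

\emph{The space $\mathcal V_3$.} The matrices $I_k,G,N_x,N_y$ span a copy of the $2\times2$ matrix algebra. Choose matrix units $e_{\beta\gamma}$ in it, with $\beta,\gamma\in\{0,1\}$, such that $e_{00}-e_{11}=N_x$. Then $\mathcal V_3$ is the sum of the spaces $[e_{\beta\gamma}\otimes E_{x,y}]$ over the edges of the graph on $\{0,1\}\times\Z_p$ that joins $(\beta,x)$ to $(\gamma,y)$ when $x\ne y$.

This graph consists of two copies of $K_p$ and the perfect matchings $\{(0,x+a),(1,x)\}_{x\in\Z_p}$, $a\neq0$. The matching with $a=-1$ forms a prism with the two copies of $K_p$. So parts (b) and (c) of Lemma~\ref{lem:moves} resolve $\mathcal V_3$. The matching with $a=1$ contributes the ladders $e_{01}\otimes XZ^t$. Their common grading is $N_x\otimes I_p$, which belongs to our basis of $\mathcal V_2$. Two of these ladders give a seed.
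\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
By induction, we may assume that $m=p$ is prime. Let $\mathcal K$ be the span of $I_k$ and the seed. The other members of the basis resolve $\mathcal K^\perp$, so Lemma~\ref{lem:moves}(d) resolves $\mathcal K^\perp\otimes\sa{p}$. Proposition~\ref{prop:ext} resolves the rest of $\sao{kp}$ and supplies a seed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:butson}]
(a) Two rows of the same family differ by a non-constant affine function on each half of the columns, so they are orthogonal. For rows of different families, completing the square gives
\begin{align*}
(h_{(2,s)}-h_{(1,t)})(x^+)&=(x/2+s-t)^2-(s-t)^2,\\
(h_{(2,s)}-h_{(1,t)})(y^-)&=\nu\,(y/2+s-t/\nu)^2-(s-t)^2 .
\end{align*}
By \eqref{eq:gauss}, the inner product is $\omega^{-u(s-t)^2}\big(\chi(u)+\chi(\nu u)\big)g=0$.

(b) The pair $(x^+,y^-)$ lies in one matching of each family. By (a), the columns are also orthogonal, for every $u\ne0$. Hence, as $i$ runs over all $2p$ rows, $a_i(x,y)$ takes each value of $\Z_p$ exactly twice.

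With $t_0=(x-y)/(2\kappa)$, we have $a_{(1,t)}(x,y)=\kappa(t-t_0)^2-\kappa t_0^2$. The row of the first family whose matching contains the pair is $(1,t_0+1)$. Its value is taken a second time by the row $(1,t_0-1)$. So it is taken by no row of the second family.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Write $\C^{2p^2}=\C^2\otimes\C^p\otimes\C^p$. The first and third factors label $2p$ \emph{blocks} $x^+$ and $y^-$. Each block is a copy of the middle factor. Let $G$ be $+I$ on the blocks $x^+$ and $-I$ on the blocks $y^-$. A pair of distinct blocks is \emph{crossing} if their signs differ and \emph{internal} otherwise.

Fix an order $(\beta,\gamma)$ on each pair, with the plus block first in a crossing pair. Let $B^{\beta\gamma}$ be the matrix with $B$ in block position $(\beta,\gamma)$ and zeros elsewhere. We call $[(X^aZ^b)^{\beta\gamma}]$ the \emph{link} $(a,b)$ of the pair. Each pair has $p^2$ links. By Lemma~\ref{lem:moves}(b), choosing one link on each pair of a perfect matching of the blocks gives a resolvable space.

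The space $\sao{2p^2}$ is the orthogonal sum of all the links and of three spaces of block-diagonal matrices:
\begin{itemize}
\item $\mathcal E_1$, in which each block is diagonal and traceless;
\item $\mathcal E_2$, in which each block is scalar and the total trace is zero;
\item $\mathcal E_3$, in which each block has zero diagonal.
\end{itemize}
Steps 1 to 3 resolve these three spaces, each together with its own set of links. Step 4 resolves the links that remain.

\medskip\noindent\textbf{Step 1.} For each row $i$ of \eqref{eq:h} and each $1\le u\le(p-1)/2$, put
\[
N_i=\sum_{(x^+,y^-)\in\pi_i}\big(X^{a_i(x,y)}\big)^{x^+y^-},\qquad U_{i,u}=\sum_\beta\omega^{uh_i(\beta)}(Z^u)^{\beta\beta}.
\]
Then $N_i$ is a ladder with grading $G$, and $\tr{U_{i,u}^2}=0$. Since $Z^uX^a=\omega^{ua}X^aZ^u$ and $h_i(x^+)+a_i(x,y)=h_i(y^-)$, the unitary $U_{i,u}$ commutes with $N_i$. It then also commutes with $N_i^*$ and $G$. By Lemma~\ref{lem:moves}(a) and \eqref{eq:twoladders}, the space
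\[
[GU_{i,u}]\oplus[N_iU_{i,u}]\oplus[N_iU_{i,u}^*]
\]
is resolvable.

The ladder $N_iU_{i,u}^{\pm1}$ is a sum, with unimodular coefficients, of the matrices that define the links $(a_i(x,y),\pm u)$ along $\pi_i$. Apply Lemma~\ref{lem:moves}(b) with these coefficients absorbed, so that this ladder is $\tilde N_0$. The other $\tilde N_t$ resolve the complement of $[N_iU_{i,u}^{\pm1}]$ in the sum of these $p$ links.

By Lemma~\ref{lem:butson}(a), $\mathcal E_1=\bigoplus_{i,u}[GU_{i,u}]$. By Lemma~\ref{lem:butson}(b), no link is used twice. We have thus resolved $\mathcal E_1$ together with $2(p-1)$ links on each crossing pair. They are the links $(a,b)$ for which $b\ne0$ and $a$ is one of the two values in Lemma~\ref{lem:butson}(b).

\medskip\noindent\textbf{Step 2.} Let $a'\ne a''$ be those two values for the pair $(0^+,0^-)$. The ladders $\sigma_+\otimes X^{a'}$ and $\sigma_+\otimes X^{a''}$ define a seed on the first two tensor factors. Apply Proposition~\ref{prop:ext} to it. This resolves the sum of $\mathcal E_2$, the link $(0,0)$ of every internal pair, and the links $(a',0)$ and $(a'',0)$ of every crossing pair. The basis obtained contains a seed. These links have $b=0$, so none was used in Step 1.

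\medskip\noindent\textbf{Step 3.} For $x,y\in\Z_p$, let $\mu_{x,y}$ be the perfect matching of the blocks formed by
\[
\{x^+,y^-\},\qquad \{(x-z)^+,(x+z)^+\},\qquad \{(y-z)^-,(y+z)^-\}\qquad(z\ne0).
\]
On each pair of $\mu_{0,0}$, take all $p$ links $(a,b)$ with one fixed value of $a$. Choose $a=1$ on the internal pairs and $a\notin\{a',a''\}$ on $(0^+,0^-)$. These links are still unused.

On each such pair, the chosen links span the Hermitian matrices supported on a perfect matching between the coordinates of the two blocks. Together with $\mathcal E_3$, they therefore span the Hermitian matrices supported on the edges of $p$ disjoint prisms that cover all $2p^2$ coordinates. This space is resolvable by Lemma~\ref{lem:moves}(b) and (c).

\medskip\noindent\textbf{Step 4.} Count the unused links. An internal pair with midpoint $x$ has $p^2-1-p\,\mathbf 1(x=0)$ of them. A crossing pair $(x^+,y^-)$ has $p^2-2p-p\,\mathbf 1(x=y=0)$.

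Use the matching $\mu_{x,y}$, each time with new links, exactly
\[
m_{x,y}=p-\mathbf 1(y=x+1)-p\,\mathbf 1(x=y=0)\ \ge0
\]
times. We have $\sum_ym_{x,y}=p^2-1-p\,\mathbf 1(x=0)$ and $\sum_xm_{x,y}=p^2-1-p\,\mathbf 1(y=0)$. So this exhausts the links of every internal pair.

The crossing pair $(x^+,y^-)$ is left with $p^2-3p+\mathbf 1(y=x+1)\ge0$ links. This number depends only on $y-x$. The remaining links can therefore be distributed among copies of the perfect matchings $\{(x^+,(x+t)^-)\}_{x\in\Z_p}$, $t\in\Z_p$. Each matching used in this step gives a resolvable space, and the proof is complete.
\end{proof}

\end{document}
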